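\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\title{Failure rates of first passage times in fluid queues with large buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the first passage time of a stable, initially empty Markov fluid queue over a high level has an increasing failure rate (IFR) on the whole time axis. All net input rates are assumed non-zero. For a birth and death environment with increasing net input rates we give a necessary and sufficient condition. In particular, in the Anick-Mitra-Sondhi model the first passage time is IFR for all large levels if the initial number of active sources is below its stationary mean. For general environments we give a sign criterion, under two non-degeneracy assumptions. We also show that the IFR property, stated by Palmowski for all Markov fluid queues, can fail at all small levels and can fail at all large levels.
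\end{abstract}

\section{Introduction}

A fluid queue describes a buffer which fills and drains at a speed chosen by a random environment. The time until the buffer overflows is the lifetime of such a system, and one would like to know whether the risk of overflow grows with the time already survived.

In a {\it Markov fluid queue} the environment $J(t)$ is an irreducible Markov chain on $\cI=\{0,\ldots,n\}$ with generator $T$ and stationary distribution $p$. Given net input rates $r_0\le\cdots\le r_n$, the buffer content satisfies
\[
\frac{dQ(t)}{dt}=\begin{cases} r_{J(t)}, & Q(t)>0,\\ \max\{r_{J(t)},0\}, & Q(t)=0.\end{cases}
\]
Throughout the paper we assume that
\begin{equation}\label{standing}
r_j\neq0\ \text{ for all } j,\qquad r_n>0,\qquad \sum_j p_jr_j<0,\qquad Q(0)=0,\qquad J(0)=i.
\end{equation}

The main example is the {\it on-off} queue, in which independent sources with exponential silence and activity periods feed a buffer with output rate $1$. In the Anick-Mitra-Sondhi model \cite{AMS} there are $N$ identical sources. Each switches on with intensity $\lambda$, switches off with intensity $\mu$ and transmits at rate $r$. Then $J(t)$ counts the active sources and $r_j=jr-1$. The conditions on the rates in \eqref{standing} say that $1/r$ is not an integer and that $N\lambda/(\lambda+\mu)<1/r<N$.

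The first passage time
\[\tau(x)=\inf\{t\ge0: Q(t)>x\}\]
is called IFR if $t\mapsto\log\PP(\tau(x)>t)$ is concave on $[0,\infty)$. Palmowski \cite[Thm.~2]{Pal} states that this holds for every Markov fluid queue and every level. The statement is not correct in that generality. Proposition~\ref{prop:small} shows that it fails for small $x$ even in the Anick-Mitra-Sondhi model with $r>1$ and all sources initially silent. The levels of practical interest are high, however. Our question is therefore: {\it for which queues and initial states is $\tau(x)$ IFR for all sufficiently large $x$?}

The answer involves the spectral gap $\theta$ of the environment and the exponential decay rate $\beta$ of the busy period. For a birth and death environment with increasing net input rates it is complete (Theorem~\ref{thm:bd}). For all large $x$,
\[\tau(x)\text{ is IFR}\iff r_i<0\ \text{ and }\ \nu_i>\min\{\beta,\theta\},\]
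where $\nu_i$ is the exponential decay rate of the time that $J$ needs to go from $0$ to $i$, and $\nu_0=\infty$. In the Anick-Mitra-Sondhi model this condition holds whenever $i<N\lambda/(\lambda+\mu)$. If $\theta\le\beta$, it holds only then.

We deduce this from a criterion for general environments (Theorem~\ref{thm:general}). Under two non-degeneracy assumptions, the answer is given by the sign of the minimum of one function on a compact interval, provided that this minimum is not zero. The criterion also covers initially silent on-off sources of several types, if one type relaxes more slowly than the others (Theorem~\ref{thm:onoff}). We do not estimate how large $x$ has to be.

Our tools are the Wiener-Hopf factorization of fluid queues \cite{LN,Rogers}, the exponential change of measure \cite{Asm94,APQ} and the saddle point method. The difficulty is that an exact inequality is needed at all times. The proof has to cover the beginning of the support, the times of order $x$, where the density has jumps, the times of order $x^2$, and all later times.

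Earlier IFR results for first passage times rest on structural assumptions. For birth and death chains we refer to Keilson \cite{Keilson}, and for chains with totally positive kernels to Brown and Chaganty \cite{BC} and Durham, Lynch and Padgett \cite{DLP}. The argument in \cite{Pal} appeals to \cite{DLP}. Such results apply to all levels at once, so they do not explain a property which appears only at high levels. For fluid queues, overflow probabilities and transient approximations were obtained by Asmussen \cite{Asm94}, and numerical methods for first passage times are given in \cite{BBCKZ}. The approximate exponentiality of the time to a rare event \cite{Keilson} says nothing about the monotonicity of its failure rate.

\section{Main results}

\subsection{General environment}

Let $R=\operatorname{diag}(r_j)$ and $X(t)=\int_0^tr_{J(u)}\,du$. We split vectors and matrices into blocks according to $\cI_+=\{j:r_j>0\}$ and $\cI_-=\{j:r_j<0\}$, with the block $+$ written first.

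For real $z$ let $\kappa(z)$ be the Perron eigenvalue of $T+zR$, and let $v(z)$ be its right eigenvector with $pv(z)=1$. The martingale $e^{zX(t)-\kappa(z)t}v_{J(t)}(z)/v_{J(0)}(z)$ defines a law $\PP^z$ under which $J$ has jump intensities $T_{jk}v_k(z)/v_j(z)$. Under this law $X$ has drift $\kappa'(z)$ and variance constant $\kappa''(z)>0$; see \cite[Ch.~XI and XIII]{APQ}. The function $\kappa$ attains its minimum at a point $z_*>0$. Put
\[
\beta=-\kappa(z_*)>0,\qquad \theta=\min\{-\Re s: s\neq0\text{ is an eigenvalue of }T\},\qquad \varrho=\min\{\beta,\theta\}.
\]
For $s\ge-\beta$ let $\xi(s)\le z_*\le\eta(s)$ be the real roots of $\kappa(z)=s$. For $s>-\beta$ define
\[
g_j(s)=r_j\,v_j(\eta(s))\,\PP^{\eta(s)}_j\big(X(t)>0\text{ for all }t>0\big),\qquad \bar g(s)=\frac{g(s)}{p\,g(s)}.
\]
The vector $g(s)$ is positive on $\cI_+$ and vanishes on $\cI_-$. The criterion is expressed through the function
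\begin{equation}\label{defA}
A_i(s)=s(s+\theta)\big[(s-T)^{-1}\bar g(s)\big]_i .
\end{equation}
It is positive for $s>0$, and $A_i(0)=\theta$ by continuity. We use two assumptions.
\begin{itemize}
\item[(A1)] $r_{n-1}<r_n$, and $T_{nj}T_{jn}>0$ for some $j\ne n$.
\item[(A2)] If $\theta\le\beta$, then $-\theta$ is an algebraically simple eigenvalue of $T$ and no other eigenvalue has real part $-\theta$.
\end{itemize}
By Lemma~\ref{lem:WH} below, $\bar g$ has a limit at $-\beta$. So under (A2) the function $A_i$ extends continuously to $[-\varrho,\infty)$.

If $r_i>0$, then $\tau(x)$ is unbounded and has an atom at $x/r_i$, so it is never IFR. The other initial states are the subject of our first theorem.

\begin{Theorem}\label{thm:general}
Assume \eqref{standing} and $r_i<0$.
\begin{itemize}
\item[(a)] If (A1) and (A2) hold and $A_i>0$ on $[-\varrho,0]$, then $\tau(x)$ is IFR for every sufficiently large $x$.
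\item[(b)] If $A_i(s)<0$ for some $s\in(-\varrho,0)$, then $\tau(x)$ fails to be IFR for every sufficiently large $x$.
\item[(c)] The conclusion of (b) also holds if $\cI_+=\{n\}$, $\theta<\beta$, $-\theta$ is not an eigenvalue of $T$, and $[(s-T)^{-1}]_{in}$ has a pole on the line $\Re s=-\theta$.
\end{itemize}
\end{Theorem}

For an example of (c), let $J$ run through the cycle $0\to1\to2\to0$ with intensities $1,1,3$, and let the rates be $-20,-20,1$. Then $\det(s-T)=s(s^2+5s+7)$, so $\theta=5/2$ is attained at a non-real pair. The number $\kappa(1/4)$ is the largest root of $(s+6)^2(s+11/4)=3$, whence $\beta>5/2$. For $i=0,1$ the numerators of $[(s-T)^{-1}]_{i2}$ are $1$ and $s+1$. Thus for large $x$ no initial state makes $\tau(x)$ IFR.

The proof of Theorem~\ref{thm:general} needs five lemmas. From now on $r_i<0$. The letters $C,c_1,\delta$ denote positive constants which may change from line to line.

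Let $\Psi(s)$ and $\Phi(s)$ be the matrices of Laplace transforms of the first return time of $X$ to $0$, indexed by the initial and final phases. The initial phase is in $\cI_+$ for $\Psi$ and in $\cI_-$ for $\Phi$. Put $M(s)=R^{-1}(s-T)$ and
\begin{align*}
U_0(s)&=R_+^{-1}(T_{++}-s), & U&=U_0+R_+^{-1}T_{+-}\Phi,\\
D_0(s)&=|R_-|^{-1}(T_{--}-s), & D&=D_0+|R_-|^{-1}T_{-+}\Psi .
\end{align*}
For $s>0$ all entries of $\Phi$ and $\Psi$ are positive, and the Wiener-Hopf factorization reads
\begin{equation}\label{WH}
M\binom{I}{\Phi}=-\binom{I}{\Phi}U,\qquad M\binom{\Psi}{I}=\binom{\Psi}{I}D;
\end{equation}
see \cite{Rogers} and \cite[Sec.~3, 6 and 7]{LN}. Passing to $\PP^{z_*}$ shows that the transforms converge at $s=-\beta$. Hence \eqref{WH} holds for $\Re s\ge-\beta$.

For real $s\ge-\beta$ the drift of $X$ is non-negative under $\PP^{\eta(s)}$ and non-positive under $\PP^{\xi(s)}$. The returns from below and from above, respectively, are therefore certain. This gives
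\begin{equation}\label{perron}
\Phi v_+(\eta)=v_-(\eta),\quad Uv_+(\eta)=-\eta v_+(\eta),\qquad
\Psi v_-(\xi)=v_+(\xi),\quad Dv_-(\xi)=\xi v_-(\xi).
\end{equation}
Thus $-\eta(s)$ and $\xi(s)$ are the Perron eigenvalues of the irreducible matrices $U(s)$ and $D(s)$. The same change of measure gives $g_+=R_+\big(v_+(\eta)-\Psi v_-(\eta)\big)$.

Near $-\beta$ we use the variable $w=\sqrt{s+\beta}$. There $\eta(s)=Z(w)$ and $\xi(s)=Z(-w)$, where $Z$ is analytic and
\[Z(w)=z_*+cw+O(w^2),\qquad c=\sqrt{2/\kappa''(z_*)}.\]

\begin{Lemma}\label{lem:WH}
\begin{itemize}
\item[(i)] If $\sigma=\Re s\ge-\beta$ and $\Im s\ne0$, then the eigenvalues of $-U(s)$ have real parts larger than $\eta(\sigma)$, and those of $D(s)$ have real parts smaller than $\xi(\sigma)$.
\item[(ii)] The matrices $\Phi$ and $\Psi$ continue analytically across every non-real point of the line $\Re s=-\beta$. They are analytic and vanish at $s=\infty$. Near $-\beta$ they are analytic functions of $w$.
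\item[(iii)] As $w\to0$ we have $g(s)=wg_*+O(w^2)$, where $g_*\ge0$ and $g_*\ne0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The return times have no atoms, so $|\Phi(s)|<\Phi(\sigma)$ entrywise. We have $|e^{xU(s)}|\le e^{x\tilde U}$ entrywise, where $\tilde U=U_0(\sigma)+R_+^{-1}T_{+-}|\Phi(s)|$. Since $\tilde U\le U(\sigma)$ and $\tilde U\neq U(\sigma)$, the Perron eigenvalue of $\tilde U$ is smaller than $-\eta(\sigma)$. The argument for $D$ is the same.

(ii) Let $\Re s\ge-\beta$ and $s\ne-\beta$. By \eqref{WH}, \eqref{perron} and (i), the column spaces of $\binom I\Phi$ and $\binom\Psi I$ are the spectral subspaces of $M(s)$ for the half-planes $\Re z>z_*$ and $\Re z<z_*$. Spectral subspaces of separated groups of eigenvalues are analytic in $s$, which gives the first claim. The second follows in the same way, because $M(s)/s$ is analytic at infinity with value $R^{-1}$.

At $s=-\beta$ each of $-U$ and $D$ has the simple eigenvalue $z_*$. Their other eigenvalues lie in $\Re z>z_*$ and $\Re z<z_*$ respectively. The corresponding spectral subspaces $V_+(s)$ and $V_-(s)$ of $M(s)$ are analytic near $-\beta$. The two column spaces are spanned by $V_\pm(s)$ and $v(Z(\pm w))$, so they are analytic in $w$.

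(iii) By \eqref{perron}, $g_+=R_+(I,-\Psi)\big(v(Z(w))-v(Z(-w))\big)$. Hence the expansion holds, and the block $+$ of $g_*$ is $2cR_+(I,-\Psi(-\beta))v'(z_*)$. It is non-negative because $g\geq0$. Differentiating $(T+zR)v=\kappa v$ gives $(M(-\beta)-z_*)v'(z_*)=v(z_*)$. If $g_*=0$, this Jordan chain would lie in the column space of $\binom\Psi I$. That is impossible, since $z_*$ is a simple eigenvalue of $D(-\beta)$.
\end{proof}

It follows that $\det M=\det(-U)\det D$ and that $U$ is invertible for $\Re s\geq-\beta$. So the zeros of $\det D$ there are the eigenvalues of $T$, with their multiplicities.

Write $\tau(x)$ as the first holding time of $J$, which has intensity $q=-T_{ii}$, plus an independent variable $\tau'$. Then $\tau(x)$ has the density
\begin{equation}\label{density}
f_x(t)=q\,\EE\big[e^{-q(t-\tau')};\,\tau'\le t\big],
\end{equation}
which is right-continuous and of bounded variation. Let $\bar F_x$ be its survival function, $h_x=f_x/\bar F_x$ its failure rate and $\hat f_x$ its Laplace transform. Consider the problem
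\begin{equation}\label{bvp}
u'=M(s)u\ \text{ on }[0,x],\qquad u_+(x)=\one,\qquad u_-'(0)=0 .
\end{equation}
It is a linear system for $u(0)$, whose determinant $\cD_x(s)$ is an entire function. If $s>0$ and $u$ is a solution, then $e^{-st}u_{J(t)}(Q(t))$ stopped at $\tau(x)$ is a bounded martingale. Therefore $u_i(0)=\hat f_x(s)$. The same argument for the homogeneous problem gives $\cD_x(s)\ne0$. By Cramer's rule $\cD_x\hat f_x$ is entire.

Substituting
\[u(y)=\binom I\Phi e^{(x-y)U}a_++\binom\Psi Ie^{yD}a_-\]
turns the boundary conditions into $a_++\Psi e^{xD}a_-=\one$ and $Da_-=\Phi Ue^{xU}a_+$. The determinant of this system,
\[\cE_x=\det\big(D+\Phi Ue^{xU}\Psi e^{xD}\big),\]
equals $\cD_x$ times the determinant of the map $(a_+,a_-)\mapsto u(0)$. So the zeros of $\cD_x$ are among those of $\cE_x$; zeros are always counted with multiplicity. Solving the system we get
\begin{equation}\label{transform}
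s\hat f_x(s)=L\,e^{xU}\big(I+\Psi e^{xD}Ke^{xU}\big)^{-1}\one,\qquad K=D^{-1}\Phi U,\qquad L=s\,e_i(\Phi+K),
\end{equation}
where $e_i$ is the $i$th unit row vector.

At infinity $K=O(1/s)$ and $L$ is analytic. With $\Phi_1=\lim_{s\to\infty}s\Phi(s)\ge0$ we have
\begin{equation}\label{Linf}
L(\infty)=e_i\big(\Phi_1+|R_-|\Phi_1R_+^{-1}\big)\ge0 .
\end{equation}
Applying $M$ to $\binom I\Phi+\binom\Psi IK$ and using \eqref{WH}, we also find
\begin{equation}\label{Lres}
L=-s\,e_i(s-T)^{-1}\binom{R_+(I-\Psi\Phi)}{0}U .
\end{equation}
Let $\Pi=v_+(\eta)\ell$ be the spectral projection of $U$ at $-\eta$, where $\ell$ is the left Perron vector. By \eqref{perron} and \eqref{Lres},
\begin{equation}\label{defB}
B(s):=L\Pi\one=\eta(s)\,(\ell\one)\,(p\,g(s))\,\frac{A_i(s)}{s+\theta}.
\end{equation}
In particular $B$ has the sign of $A_i$ on $(-\varrho,\infty)$. The functions $\eta,\xi,\Pi$ and $B$ extend to complex $s$ near $(-\beta,\infty)$ and to small complex $w$.

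\begin{Lemma}\label{lem:local}
The following statements hold as $x\to\infty$.
\begin{itemize}
\item[(i)] A compact subset of $\{\Re s\ge-\beta\}$ which avoids $-\beta$ and the eigenvalues of $T$ eventually contains no zero of $\cD_x$.
\item[(ii)] Every real $\sigma>-\beta$ is the centre of a disc $V$ such that
\[s\hat f_x(s)e^{x\eta(s)}=B(s)+O(e^{-\delta x})\qquad\text{for } s\in V,\ |s-\sigma|\ge1/x.\]
If $\sigma$ is a simple eigenvalue of $T$, then $\cD_x$ has at most one zero in $V$, and its distance from $\sigma$ is $O(e^{-x(\eta(\sigma)-\xi(\sigma))})$.
\item[(iii)] Assume (A2) and $\beta\le\theta$. Put $m=1$ if $\beta=\theta$ and $m=0$ otherwise. Then $B=bw^{1-2m}+O(w^{2-2m})$, where $b$ has the sign of $A_i(-\beta)$. In a sector $C/x\le|w|\le\delta$, $|\arg w|\le\pi/3$, we have $\cD_x\ne0$ and
\begin{equation}\label{sector}
s\hat f_x(s)e^{xZ(w)}=B(s)\big(1+O(e^{-cx|w|/2})\big)+O(e^{-\delta x}).
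\end{equation}
In the variable $\zeta=(cx)^2(s+\beta)$,
\begin{equation}\label{scaling}
2(cx)^{1-2m}e^{xz_*}s\hat f_x(s)\to b\,\Theta_m(\zeta),\qquad \Theta_m(\zeta)=\zeta^{-m}\frac{\sqrt\zeta}{\sinh\sqrt\zeta},
\end{equation}
locally uniformly outside the points $-\pi^2k^2$, $k=0,1,\ldots$. The zeros of $\cD_x$ with bounded $\zeta$ approach these points. At most $m$ of them approach $0$, and at most one approaches each of the other points.
\end{itemize}
The same is true if $\one$ is replaced in \eqref{bvp} and \eqref{defB} by any positive vector, and $\hat f_x$ by the resulting $u_i(0)$.
\end{Lemma}

\begin{proof}
On the compact set in (i) we have $\|e^{xU}\|\,\|e^{xD}\|\to0$ uniformly, by Lemma~\ref{lem:WH} and \eqref{perron}. Hence $\cE_x\to\det D\neq0$.

Let $\tilde\Pi$ be the spectral projection of $D$ at $\xi$. Perron eigenvalues are simple and strictly dominant. So in a small disc $V$, and also for small $w$,
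\[e^{xU}=e^{-x\eta}\big(\Pi+O(e^{-\delta x})\big),\qquad e^{xD}=e^{x\xi}\big(\tilde\Pi+O(e^{-\delta x})\big).\]
In $V$ we have $\Re(\eta-\xi)\geq\delta$, and $K$ and $L$ are bounded by a power of $x$ when $|s-\sigma|\ge1/x$. Now \eqref{transform} gives the first part of (ii). Further, $\cE_x=\det D+O(|e^{-x(\eta-\xi)}|)$ in $V$. By Rouch\'e's theorem $\cE_x$ has exactly one zero near a simple eigenvalue $\sigma$, and this zero is exponentially close to $\sigma$. Inserting it in the last estimate gives the stated bound.

The expansion of $B$ in (iii) follows from \eqref{defB} and Lemma~\ref{lem:WH}(iii). Put
\[\Delta(w)=Z(w)-Z(-w)=2cw+O(w^3),\qquad Y(w)=\frac{Z(w)}{Z(-w)}\,\Psi\tilde\Pi\Phi\Pi .\]
The matrix $Y$ has rank at most one, $\Pi Y=(\tr Y)\Pi$, and $\tr Y(0)=1$ by \eqref{perron}. The function $\det D$ vanishes to order $2m$ in $w$. Therefore
\[\Psi e^{xD}Ke^{xU}=-e^{-x\Delta}\big(Y+O(|w|^{-2}e^{-\delta x})\big).\]
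Wherever $1/(xw)$ and $e^{-x\Delta}$ are bounded, we obtain
\[\cE_x=\det D\,\big(1-e^{-x\Delta}\tr Y+O(e^{-\delta x})\big).\]
If in addition $1-e^{-x\Delta}\tr Y$ is bounded away from zero, then \eqref{transform} gives
\[s\hat f_x(s)e^{xZ(w)}=\frac{B(s)}{1-e^{-x\Delta}\tr Y}+O(e^{-\delta x}).\]
In the sector we have $\Re\Delta\ge c|w|/2$, and both claims about the sector follow. Keeping $\omega=cxw$ bounded gives \eqref{scaling}.

Finally, $(cx)^{2m}\cE_x$ converges to a non-zero multiple of $\omega^{2m}(1-e^{-2\omega})$. The convergence is locally uniform for $\omega\ne0$, and hence everywhere by the maximum principle. By Hurwitz's theorem $\cE_x$ has $2m+1$ zeros near $\omega=0$, one near each $\ii\pi k$ with $k\neq0$, and no others in a bounded set. Since $\cD_x$ is an analytic function of $\zeta=\omega^2$, it has at most $m$ zeros near $\zeta=0$.

The vector $\one$ entered only through the inequality $\ell\one>0$, which proves the last statement.
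\end{proof}

We have $B(0)>0$, and $\hat f_xe^{x\eta}\to B(s)/s$ on a small circle around $0$. So for large $x$ the function $\hat f_x$ has exactly one pole $-\gamma_x$ inside this circle. The pole is simple, and it is real by symmetry. Since $\hat f_x$ is bounded on $(0,\infty)$ and $\xi(0)=0$,
\begin{equation}\label{gamma}
0<\gamma_x=O(e^{-x\eta(0)}).
\end{equation}

The next lemma handles the beginning of the support $[x/r_n,\infty)$ of $\tau(x)$.

\begin{Lemma}\label{lem:early}
Under (A1) there is $\epsilon_0>0$ such that, for all large $x$, the density $f_x$ is non-decreasing on $[0,(1+\epsilon_0)x/r_n)$.
\end{Lemma}

\begin{proof}
Second order perturbation theory gives, as $z\to\infty$,
\[\kappa(z)=r_nz+T_{nn}+\frac dz+O(z^{-2}),\qquad d=\sum_{j\ne n}\frac{T_{nj}T_{jn}}{r_n-r_j}>0 .\]
Hence $\eta(s)=(s-T_{nn})/r_n-\chi(s)$, where $\chi(s)=d/s+O(s^{-2})$ is analytic at infinity. Since $1/r_n$ is a simple eigenvalue of $R_+^{-1}=-\lim U(s)/s$, the functions $\Pi$ and $B$ are analytic at infinity too. As $B>0$ on $(0,\infty)$, we have $B(s)\sim b_0s^{-k}$ with $b_0>0$ and an integer $k\ge0$.

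A similarity of the form $I+O(1/s)$ splits $U(s)$ into the blocks $-\eta(s)$ and $-s\operatorname{diag}(1/r_j)+O(1)$, where $j\in\cI_+\setminus\{n\}$. Choose $\epsilon_0\in(0,1)$ with $(1+\epsilon_0)r_{n-1}<r_n$. For fixed $x$, formula \eqref{transform} then gives
\[s\hat f_x(s)-B(s)e^{-x\eta(s)}=O\big(e^{-(1+\epsilon_0)x\Re s/r_n}\big)\]
in a right half-plane. By the Paley-Wiener theorem, on $[0,(1+\epsilon_0)x/r_n)$ the measure $df_x$ agrees with the inverse transform of $Be^{-x\eta}$. Up to the factor $e^{xT_{nn}/r_n}$, this inverse transform has an atom $B(\infty)\ge0$ at $x/r_n$, and its density at $x/r_n+u$ is
\[I(u,x)=\frac1{2\pi\ii}\oint B(s)e^{\psi(s)}\,ds,\qquad \psi(s)=us+x\chi(s),\quad u>0 .\]
The integral is over any large circle. As we may decrease $\epsilon_0$, it suffices to show that $I(u,x)$ is eventually positive along every sequence with $x\to\infty$ and $u/x\to0$. We may assume that $\Lambda=\sqrt{dxu}$ has a limit $\Lambda_*\in[0,\infty]$.

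Let $\Lambda_*=\infty$. Take the radius $\sigma\sim\sqrt{dx/u}\to\infty$ for which $\psi'(\sigma)=0$. Then $\psi(\sigma\zeta)/\Lambda\to\zeta+1/\zeta$ uniformly near the unit circle. It follows that $\Re\psi(\sigma e^{\ii y})\le\psi(\sigma)-c_1\Lambda y^2$ for $|y|\le\pi$. Laplace's method gives
\[I(u,x)\sim b_0\sigma^{1-k}e^{\psi(\sigma)}/\sqrt{4\pi\Lambda}>0.\]

Let $\Lambda_*<\infty$, so that $u\to0$. If $k\ge1$, the substitution $s=\zeta/u$ gives
\[u^{1-k}I(u,x)\to\frac{b_0}{2\pi\ii}\oint\zeta^{-k}e^{\zeta+\Lambda_*^2/\zeta}\,d\zeta=b_0\sum_{l\ge0}\frac{\Lambda_*^{2l}}{l!\,(l+k-1)!}>0 .\]
If $k=0$, integration by parts shows that $(u/x)I(u,x)$ is the same integral with $B$ replaced by $-\chi'B-B'/x$. This function is asymptotic to $db_0s^{-2}$, so the previous computation applies.
\end{proof}

For later times we use a linear lower bound. For every real $\gamma$ we have $h_x^2\ge2\gamma h_x-\gamma^2$. Therefore, as measures,
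\begin{equation}\label{linear}
\bar F_x\,dh_x=df_x+h_x^2\bar F_x\,dt\ \ge\ G^\gamma:=df_x+(2\gamma f_x-\gamma^2\bar F_x)\,dt .
\end{equation}
The measure $G^\gamma+\gamma^2dt$ has the Laplace transform
\[H(s)=(1+\gamma/s)^2\,s\hat f_x(s).\]
We will take $\gamma=0$ or $\gamma=\gamma_x$. The second choice removes the pole $-\gamma_x$.

\begin{Lemma}\label{lem:inversion}
Assume (A2), let $x$ be large and let $\gamma\in\{0,\gamma_x\}$. There is a function $\Gamma^\gamma_x$ with $G^\gamma\ge\Gamma^\gamma_x(t)\,dt$ which has the following property. For all $\sigma_*\ge-\varrho$ and $\epsilon>0$ there is $\delta>0$ such that, for large $x$, $H$ has no poles in $\{\Re s\ge\sigma_*-\delta,\ |\Im s|\ge\epsilon\}$ and
\begin{equation}\label{inversion}
\Gamma_x^\gamma(t)=\frac1{2\pi\ii}\int_{\alpha-\ii\epsilon}^{\alpha+\ii\epsilon}e^{st}H(s)\,ds
+\sum_{\substack{\Re s>\alpha\\ s\ne0}}\operatorname{Res}\,e^{st}H(s)
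-\gamma^21_{\{\alpha>0\}}+O\big(e^{\alpha t-x(\eta(\sigma_*)+\delta)}\big).
\end{equation}
This holds uniformly in $t>0$ and in those $\alpha\ne0$ with $|\alpha-\sigma_*|\le\delta$ for which the segment contains no pole.
\end{Lemma}

\begin{proof}
The matrix $e^{yU_0(s)}$ is the Laplace transform of the time needed to rise by $y$ without leaving $\cI_+$. Its entries are thus transforms of non-negative measures with compact support. Write $L=L(\infty)+L_1/s+O(s^{-2})$ and define measures $S_0$, $S_1$ by
\begin{align*}
\hat S_0(s)&=L(\infty)e^{xU_0}\one,\\
\hat S_1(s)&=\big(L_1+2\gamma L(\infty)\big)e^{xU_0}\one+L(\infty)\int_0^xe^{yU_0}R_+^{-1}T_{+-}\Phi_1e^{(x-y)U_0}\one\,dy .
\end{align*}
By \eqref{Linf}, $S_0\ge0$. Put
\[H_2(s)=H(s)-\hat S_0(s)-\frac{\hat S_1(s)}{s+\beta+1}.\]

The Perron eigenvalues of $U_0(\sigma_*)$ and $D_0(\sigma_*)$ are strictly smaller than those of $U(\sigma_*)$ and $D(\sigma_*)$. So for small $\delta<1/2$, for $\Re s\ge\sigma_*-\delta$ and for $y\geq0$,
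\[\|e^{yU_0(s)}\|\le Ce^{-y(\eta(\sigma_*)+3\delta)},\qquad \|e^{yD_0(s)}\|\le Ce^{y(\xi(\sigma_*)-3\delta)} .\]
In particular
\begin{equation}\label{smallmass}
\int e^{-\alpha t}\,(S_0+|S_1|)(dt)\le Ce^{-x(\eta(\sigma_*)+\delta)} .
\end{equation}
For large $|s|$ we expand $e^{xU}$ and $e^{xD}$ in the perturbations $U-U_0$ and $D-D_0$, which are $O(1/s)$. The terms of order at least two in $e^{xU}$ add up to $O(|s|^{-2}x^2e^{-x(\eta(\sigma_*)+2\delta)})$. Also $\Psi e^{xD}Ke^{xU}=O(|s|^{-2}e^{-\delta x})$. Hence \eqref{transform} gives
\begin{equation}\label{H2}
|H_2(s)|\le C|s|^{-2}e^{-x(\eta(\sigma_*)+\delta)}
\end{equation}
for large $|s|$ with $\Re s\ge\sigma_*-\delta$.

Consider now bounded $s$ with $\Re s\ge\sigma_*-\delta$ and $|\Im s|\ge\epsilon$. After decreasing $\delta$, Lemma~\ref{lem:WH} and compactness give $\|e^{xU}\|\le Ce^{-x(\eta(\sigma_*)+\delta)}$ and $\|e^{xD}\|\le Ce^{x(\xi(\sigma_*)-\delta)}$. By (A2), $K$ and $L$ are bounded there. So \eqref{H2} holds for these $s$ as well.

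Define
\[\Gamma_x^\gamma(t)=\int_{[0,t]}e^{-(\beta+1)(t-u)}S_1(du)+\frac1{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}e^{st}H_2(s)\,ds-\gamma^2 .\]
Then $G^\gamma=S_0+\Gamma_x^\gamma\,dt$. Move the line of integration to $\Re s=\alpha$; the residue at $0$ is $\gamma^2$. By \eqref{H2}, the part $|\Im s|\ge\epsilon$ of the new line belongs to the error term. By \eqref{smallmass}, so do the first integral and the change from $H_2$ to $H$ on the segment.
\end{proof}

The last lemma gives a necessary condition. It uses Landau's theorem: a finite abscissa of convergence of the Laplace transform of a non-negative function is a singular point of that transform \cite[Ch.~II, Thm.~5b]{Widder}.

\begin{Lemma}\label{lem:necessary}
Let $x$ be large and let $\tau(x)$ be IFR. Suppose that $\sigma<-\gamma_x$ and that $\hat f_x$ has no pole in $[\sigma,-\gamma_x)$. Then $\hat f_x(\sigma)<0$, and $-\gamma_x$ is the only pole of $\hat f_x$ in $\Re s>\sigma$.
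\end{Lemma}

\begin{proof}
The failure rate increases to a limit $h_\infty$, and $-h_\infty$ is the abscissa of convergence of $\hat f_x$. By Landau's theorem $h_\infty=\gamma_x$. So the function $\gamma_x\bar F_x-f_x$ is non-negative. Its transform
\[\frac{\gamma_x-(s+\gamma_x)\hat f_x(s)}{s}\]
has no singularity on $[\sigma,\infty)$. By Landau's theorem again, it converges for $\Re s\ge\sigma$, which gives the second claim. It is non-negative at $\sigma$, so $(\sigma+\gamma_x)\hat f_x(\sigma)\ge\gamma_x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) By \eqref{linear} and Lemmas~\ref{lem:early} and~\ref{lem:inversion}, it suffices to show that for large $x$
\[\max\{\Gamma_x^0(t),\Gamma_x^{\gamma_x}(t)\}\ge0\qquad\text{for all } t\ge(1+\epsilon_0)x/r_n .\]
Suppose that this fails along a sequence of pairs $(x,t)$ with $x\to\infty$. We pass to subsequences freely.

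Put $\phi(s)=st-x\eta(s)$. On $(-\beta,\infty)$ the derivative $\eta'$ decreases from $\infty$ to $1/r_n$. So $\phi$ has a unique minimum point $\sigma$ there, and these points are bounded along our sequence. Let $\sigma\to\sigma_\infty\ge-\beta$ and put $\sigma_*=\max\{\sigma_\infty,-\varrho\}$.

We use \eqref{inversion} with a small fixed $\epsilon$ and with $\alpha\to\sigma_*$. We take $\gamma=0$ if $\sigma_*>0$ and $\gamma=\gamma_x$ otherwise. We will always have $|\alpha|\ge1/x$, so $(1+\gamma/s)^2\to1$ uniformly on the segment, by \eqref{gamma}. Denote the first term of \eqref{inversion} by $\mathcal J$. The poles of $H$ are located by Lemma~\ref{lem:local}, and the sum of residues is empty unless we say otherwise. In each case we show that $\Gamma_x^\gamma(t)>0$ eventually, which is a contradiction.

In the first two cases $\sigma_*>-\beta$. There we put $a=-\eta''(\sigma_*)>0$ and choose $\epsilon$ so that
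\[\Re\phi(\alpha+\ii y)\le\phi(\alpha)-c_1xy^2\qquad\text{for }|y|\le\epsilon .\]
This bound justifies the passages to the limit. The error term in \eqref{inversion} is then $O(e^{\phi(\alpha)-\delta x/2})$.

\medskip
{\it Case 1: $\sigma_\infty>-\varrho$.} Take $\alpha=\sigma+O(1/x)$ with $|\alpha-\sigma_*|\ge1/x$. Lemma~\ref{lem:local}(ii) and Laplace's method give
\[\mathcal J\sim B(\sigma_*)\,e^{\phi(\sigma)}/\sqrt{2\pi ax},\]
and $B(\sigma_*)>0$. The term $-\gamma^2$ can occur only if $\sigma_*=0$. Then $\phi(\sigma)=-x\eta(0)+o(x)$, so this term is negligible by \eqref{gamma}.

\medskip
{\it Case 2: $\theta<\beta$ and $\sigma_\infty\le-\theta$.} By \eqref{defB}, $B(s)\sim b/(s+\theta)$ near $-\theta$, with $b>0$. Let $k=\sqrt x(\sigma+\theta)\to k_*\in[-\infty,\infty]$.

Suppose that $k_*>-\infty$. Fix $k_0$ with $k_*+k_0>0$, take $\alpha=\sigma+k_0/\sqrt x$ and substitute $s=\sigma+\zeta/\sqrt x$. For finite $k_*$ we get
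\[e^{-\phi(\sigma)}\mathcal J\to\frac b{2\pi\ii}\int_{\Re\zeta=k_0}\frac{e^{a\zeta^2/2}}{k_*+\zeta}\,d\zeta=\frac b{\sqrt{2\pi a}}\int_0^\infty e^{-k_*u-u^2/(2a)}\,du>0 .\]
For $k_*=\infty$ we get $ke^{-\phi(\sigma)}\mathcal J\to b/\sqrt{2\pi a}$, and $k=o(\sqrt x)$. In both situations $\mathcal J$ dominates the error term.

Suppose that $k_*=-\infty$, and take $\alpha=-\theta-1/\sqrt x$. Then $\mathcal J=O(e^{\phi(\alpha)})$. By the argument used for $-\gamma_x$, the function $H$ has exactly one pole $-\theta_x$ near $-\theta$. It is real, simple and exponentially close to $-\theta$, and the residue of $He^{x\eta}$ there tends to $b$. It contributes $(b+o(1))e^{\phi(-\theta_x)}$ to \eqref{inversion}. By convexity,
\[\phi(-\theta_x)-\phi(\alpha)\ge(-\theta_x-\alpha)\,x\big(\eta'(\sigma)-\eta'(\alpha)\big)\ge c_1(|k|-1)\to\infty ,\]
because $-\eta''$ is bounded away from zero on $(-\beta,0]$. So the residue dominates.

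\medskip
{\it Case 3: $\beta\le\theta$ and $\sigma_\infty=-\beta$.} We use Lemma~\ref{lem:local}(iii), where now $b>0$. Let $t/(cx)^2\to t_*\in[0,\infty]$.

Suppose that $t_*=0$. Write $\sigma=-\beta+w_0^2$. The equation $\eta'(\sigma)=t/x$ gives $w_0\sim cx/(2t)$, so $\Lambda=xw_0\to\infty$. Take $\alpha=\sigma$ and substitute $s=\sigma+\ii yw_0^2/\sqrt\Lambda$. Since $-\eta''(s)\sim c/(4w^3)$, we have $\phi(s)-\phi(\sigma)\to-cy^2/8$ for fixed $y$.

To find a dominating function, note that $\eta'(s)-c/(2w)$ is analytic in $w$ and real for real $w$. So on the upper half of the segment $-\Im\eta'(s)\ge-\frac c2\Im\frac1{2w}$. Integrating along the segment and using symmetry, we get $\Re\eta(s)-\eta(\sigma)\ge\frac c2(\Re w-w_0)$. Hence
\[\Re\phi(s)-\phi(\sigma)\le-\frac{c\Lambda}2\Big(\Re\sqrt{1+\ii y/\sqrt\Lambda}-1\Big)\le-c_1\min\{y^2,|y|^{1/2}\}.\]
Also $|B(s)|\le Cw_0^{1-2m}(1+|y|)^{1/2}$. By \eqref{sector} and dominated convergence,
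\[\mathcal J\sim b\,w_0^{3-2m}e^{\phi(\sigma)}\sqrt{2/(\pi c\Lambda)} .\]
This is at least $c_1x^{-4}e^{\phi(\sigma)}$, so it dominates the error term.

Suppose that $0<t_*<\infty$. Take the line $\Re\zeta=1$, and put $\Omega=\frac b2(cx)^{2m-3}e^{-\beta t-xz_*}$. By \eqref{sector}, for large $|\zeta|$ on the segment the left side of \eqref{scaling} is at most $C|\zeta|^{1/2}e^{-c_1|\zeta|^{1/2}}$ in modulus. Therefore
\[\Gamma_x^\gamma(t)/\Omega\to\frac1{2\pi\ii}\int_{\Re\zeta=1}e^{\zeta t_*}\Theta_m(\zeta)\,d\zeta .\]
Now $\Theta_0(\zeta)=\prod_{l\ge1}(1+\zeta/(\pi l)^2)^{-1}$ is the transform of a sum of independent exponential variables. The limit is the density ($m=0$) or the distribution function ($m=1$) of this sum at $t_*$. Both are strictly positive.

Suppose finally that $t_*=\infty$. The rightmost pole of $\Theta_m$ is $\zeta_*=-\pi^2$, with residue $2\pi^2$, if $m=0$. It is $\zeta_*=0$, with residue $1$, if $m=1$. Take the line $\Re\zeta=\zeta_*-1$. By Lemma~\ref{lem:local} the sum in \eqref{inversion} has exactly one term, which comes from a real simple pole $\zeta_x\to\zeta_*$. This term equals
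\[\Omega\,\big(\operatorname{Res}_{\zeta_*}\Theta_m+o(1)\big)\,e^{\zeta_xt/(cx)^2}.\]
By the same domination as before, $\mathcal J$ and the error term are $O(\Omega e^{(\zeta_*-1)t/(cx)^2})$. The residue dominates, and (a) is proved.

\medskip
(b) Let $A_i(\sigma)<0$ with $\sigma\in(-\varrho,0)$. By Lemma~\ref{lem:local}(i) and (ii), for large $x$ there is no pole in $[\sigma,-\gamma_x)$, and $\sigma\hat f_x(\sigma)e^{x\eta(\sigma)}\to B(\sigma)<0$. So $\hat f_x(\sigma)>0$, and Lemma~\ref{lem:necessary} shows that $\tau(x)$ is not IFR.

\medskip
(c) Here $U$ is a non-zero scalar. Also $1-\Psi\Phi\ne0$ for $\Re s>-\beta$, because the two column spaces in \eqref{WH} are complementary. By \eqref{Lres}, $L$ has a non-real pole $s_0$ with $\Re s_0=-\theta$. By \eqref{transform}, $e^{-xU}s\hat f_x\to L$ uniformly on a small circle around $s_0$. So $\hat f_x$ has a pole inside this circle for all large $x$. Choose $\sigma\in(-\beta,-\theta)$ such that $[\sigma,0)$ contains no eigenvalue of $T$, and take the circle in $\Re s>\sigma$. Lemmas~\ref{lem:local} and~\ref{lem:necessary} show that $\tau(x)$ is not IFR.
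\end{proof}

\subsection{Birth and death environment}

Let $J$ now be a birth and death chain. Denote by $T_{<i}$ and $T_{>j}$ the restrictions of $T$ to the states below $i$ and above $j$; empty determinants equal $1$. Let $\nu_i$ be the smallest eigenvalue of $-T_{<i}$, with $\nu_0=\infty$. In this setting we can also decide the boundary cases left open by Theorem~\ref{thm:general}.

\begin{Theorem}\label{thm:bd}
Assume \eqref{standing}, let $J$ be a birth and death chain and let $r_0<\cdots<r_n$. There is $x_0$ such that for every $x\ge x_0$ the time $\tau(x)$ is IFR if and only if
\[r_i<0\qquad\text{and}\qquad\nu_i>\min\{\beta,\theta\}.\]
\end{Theorem}

\begin{Corollary}\label{cor:ams}
Consider the Anick-Mitra-Sondhi model satisfying \eqref{standing}, with $i$ sources initially active. Then
\[\theta=\lambda+\mu,\qquad\beta=\Big(\sqrt{\mu/r}-\sqrt{\lambda(N-1/r)}\Big)^2 .\]
If $i<N\lambda/(\lambda+\mu)$, then $\tau(x)$ is IFR for every sufficiently large $x$. If $\theta\le\beta$ and $i\ge N\lambda/(\lambda+\mu)$, then it fails to be IFR for every sufficiently large $x$.
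\end{Corollary}

For fixed $\lambda$, $\mu$ and $Nr$ the rate $\beta$ is proportional to $N$. So the condition $\theta\le\beta$ holds when there are many sources.

\begin{proof}[Proof of Theorem~\ref{thm:bd}]
We may assume $r_i<0$. Assumption (A1) is clear, and (A2) holds because the eigenvalues of $T$ are real and simple. For $j>i$ the inverse of a tridiagonal matrix is given by
\[[(s-T)^{-1}]_{ij}=\frac{\det(s-T_{<i})\;T_{i,i+1}\cdots T_{j-1,j}\;\det(s-T_{>j})}{\det(s-T)} .\]
For $j\in\cI_+$ the matrix $T_{>j}$ is bounded entrywise by a proper principal submatrix of $T+z_*R$. Its eigenvalues are therefore smaller than $-\beta$, and
\begin{equation}\label{upperdet}
\det(s-T_{>j})>0\qquad\text{for } s\ge-\beta,\ j\in\cI_+ .
\end{equation}
Also $s(s+\theta)/\det(s-T)>0$ on $[-\theta,\infty)$. So on $[-\varrho,0]$ the function $A_i(s)$ equals $\det(s-T_{<i})$ times a positive function. If $\nu_i>\varrho$, then Theorem~\ref{thm:general}(a) applies. In particular $A_0>0$ on $[-\varrho,0]$.

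Let now $\nu_i\le\varrho$, and write $\hat f_x^{(j)}$ for the transform with initial state $j$. Starting from $0$, the buffer stays empty until $J$ reaches $i$. The classical formula for this passage time \cite{Keilson} gives
\[\hat f_x^{(i)}(s)=\frac{\det(s-T_{<i})}{\det(-T_{<i})}\,\hat f_x^{(0)}(s).\]
We claim that for large $x$ the function $\hat f_x^{(0)}$ has no pole in $[-\varrho,-\gamma_x)$. Then $\hat f_x^{(i)}$ has no pole there either, and it vanishes at $-\nu_i$. By Lemma~\ref{lem:necessary}, $\tau(x)$ is not IFR.

If $\beta<\theta$, the claim is contained in Lemma~\ref{lem:local}. Let $\theta\le\beta$. Since $A_0(-\theta)>0$, the same lemma shows that $\cD_x$ has exactly one zero $-\theta_x$ near $-\theta$. Here nearness is measured in the variable $\zeta$ if $\theta=\beta$. This zero is real and simple, and no other zero can lie in $[-\theta,-\gamma_x)$. It remains to show that $\theta_x>\theta$.

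The eigenvector of $T$ for $-\theta$ is
\[\varphi_j=\det(-\theta-T_{>j})\Big/\prod_{l>j}T_{l,l-1}.\]
By \eqref{upperdet}, $\varphi_+>0$. The second eigenvector of a Jacobi matrix has exactly one sign change and non-zero end coordinates, so $\varphi_0<0$.

Let $\tilde f_x(s)$ be the value $u_0(0)$ for the problem \eqref{bvp} with $\varphi_+$ in place of $\one$. At $s=-\theta$ this problem has the constant solution $u=\varphi$. By Cramer's rule the entire function $\cD_x\tilde f_x$ takes the value $\cD_x(-\theta)\varphi_0$ there. The function $\cD_x(s)/(s+\theta_x)$ does not vanish near $-\theta$. Dividing by it, we see that $s(s+\theta_x)\tilde f_x(s)$ is analytic near $-\theta$, and that its value at $-\theta$ is
\begin{equation}\label{value}
-\theta(\theta_x-\theta)\varphi_0 .
\end{equation}

On the other hand, Lemma~\ref{lem:local} applies to $\tilde f_x$. If $\theta<\beta$, then $e^{x\eta(s)}s(s+\theta_x)\tilde f_x(s)\to(s+\theta)B(s)$ on a small circle around $-\theta$. If $\theta=\beta$, then $2cx\,e^{xz_*}s(s+\theta_x)\tilde f_x(s)\to b\,\Theta_0(\zeta)$ on the circle $|\zeta|=1$. In both cases the limit is analytic in the disc and positive at its centre. By Cauchy's formula the convergence also holds at the centre. Thus \eqref{value} is positive for large $x$, that is, $\theta_x>\theta$.
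\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ams}]
The eigenvalues of $T$ are $-k(\lambda+\mu)$, $k=0,\ldots,N$. The vector $(y^j)_j$ with $y>0$ is the Perron vector of $T+zR$ for $z=\big(\lambda(y-1)+\mu(1-1/y)\big)/r$, and
\[\kappa(z)=\lambda(N-1/r)(y-1)+(\mu/r)(1/y-1).\]
Minimizing over $y$ gives $\beta$.

Put $\bar n=N\lambda/(\lambda+\mu)$ and $\psi_j=\bar n-j$, so that $T\psi=-\theta\psi$. Let $1\le i\le\lceil\bar n\rceil$. Then $\psi_j>0$ for $j<i$. Pairing the first $i$ equations with the left Perron vector $\pi$ of $T_{<i}$ gives
\[(\nu_i-\theta)\sum_{j<i}\pi_j\psi_j=\pi_{i-1}T_{i-1,i}\,(\bar n-i).\]
Since $\nu_i$ decreases in $i$, it follows for all $i$ that $\nu_i>\theta$ if and only if $i<\bar n$. Finally, $i<\bar n$ implies $r_i<0$ by stability. Both statements now follow from Theorem~\ref{thm:bd}.
\end{proof}

\subsection{On-off sources}

We turn to independent sources of finitely many types. Sources of type $k$ switch on with intensity $\lambda_k$, switch off with intensity $\mu_k$, and have a common positive transmission rate. The environment is the vector $j=(j_k)$ of the numbers of active sources of each type.

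\begin{Theorem}\label{thm:onoff}
Assume \eqref{standing} and let all sources be initially silent. If $\min_k(\lambda_k+\mu_k)$ is attained by only one type, or if this minimum exceeds $\beta$, then $\tau(x)$ is IFR for every sufficiently large $x$.
\end{Theorem}

\begin{proof}
The chain is reversible and the largest rate occurs only when all sources are active, so (A1) holds. The eigenvalues of $T$ are the numbers $-\sum_kj_k(\lambda_k+\mu_k)$. Thus $\theta=\min_k(\lambda_k+\mu_k)$ and (A2) holds.

For $z>0$ the entry $v_j(z)$ is proportional to $\prod_ky_k^{j_k}$ for some $y_k>1$. Under $\PP^z$ the sources are again independent two-state chains, with intensities $\lambda_ky_k$ and $\mu_k/y_k$. By coupling, $\PP^z_j(X(t)>0\text{ for all }t>0)$ is non-decreasing in each $j_k$. So $\bar g_j(s)$ is $\max\{r_j,0\}$ times a non-negative non-decreasing function of $j$. Hence it is non-decreasing, and strictly largest when all sources are active. By continuity the factorization, and so this conclusion, also holds at $s=-\beta$.

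Fix $s\in[-\varrho,0]$. Let $P_s((\pi_k)_k)$ be the mean of $\bar g(s)$ when the sources are independently active with probabilities $\pi_k$. This polynomial has strictly positive partial derivatives in the open unit cube. Therefore
\[m_s(t):=\EE_0\,\bar g_{J(t)}(s)=P_s\Big(\Big(\frac{\lambda_k}{\lambda_k+\mu_k}\big(1-e^{-(\lambda_k+\mu_k)t}\big)\Big)_k\Big)\]
increases from $0$ to $1$. For $s>-\theta$ this gives
\[A_0(s)=(s+\theta)\int_0^\infty e^{-st}m_s'(t)\,dt>0 .\]
If $\theta\le\beta$, then $A_0(-\theta)$ is the coefficient of $e^{-\theta t}$ in $m'_{-\theta}(t)$. It equals $\lambda_k\,\partial P_{-\theta}/\partial\pi_k$ at the stationary probabilities, where $k$ is the slowest type. So it is positive too, and Theorem~\ref{thm:general}(a) applies.
\end{proof}

The restriction to large levels cannot be removed, even for a single source.

\begin{Proposition}\label{prop:small}
In the Anick-Mitra-Sondhi model with $r>1$, an initially empty buffer and all sources initially silent, $\tau(x)$ fails to be IFR for every sufficiently small $x>0$.
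\end{Proposition}

\begin{proof}
In \eqref{density} we have $q=N\lambda$, and $\tau'$ is the first passage time with one source initially active. Since $\bar F_x(t)=\PP(\tau'>t)+f_x(t)/q$,
\begin{equation}\label{recip}
\frac1{h_x(t)}=\frac1q+\frac{\PP(\tau'>t)}{f_x(t)} .
\end{equation}
Let $t_1=x/(r-1)$ and $x\to0$. The event $\tau'>t_1$ requires a visit to the state $0$, and $\PP(\tau'>t_1)=\mu t_1+O(x^2)$.

Three or more jumps occur in $[0,2t_1]$ with probability $O(x^3)$. With at most two jumps before $\tau'$, the event $t_1<\tau'\le2t_1$ requires the path $1\to0\to1$. If its first two holding times are $at_1$ and $bt_1$, then $a<1$ and
\[\tau'=t_1\big(1+b+\min\{a,b/(r-1)\}\big).\]
Hence $\PP(t_1<\tau'\le2t_1)=\vartheta\mu qt_1^2+O(x^3)$, where $\vartheta<1$ is the area of the set
\[\{(a,b)\in(0,1)^2:\ b+\min\{a,b/(r-1)\}\le1\}.\]
Together with \eqref{density} this gives
\[\frac{\PP(\tau'>2t_1)}{\PP(\tau'>t_1)}=1-\vartheta qt_1+O(x^2),\qquad\frac{f_x(2t_1)}{f_x(t_1)}=1-qt_1+O(x^2).\]
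By \eqref{recip}, $h_x(2t_1)<h_x(t_1)$ for small $x$. As $h_x$ is right-continuous, $\tau(x)$ is not IFR.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} D. Anick, D. Mitra and M.M. Sondhi (1982). Stochastic theory of a data-handling system with multiple sources. {\it Bell System Tech. J.} {\bf 61}, 1871--1894.

\bibitem{Asm94} S. Asmussen (1994). Busy period analysis, rare events and transient behavior in fluid flow models. {\it J. Appl. Math. Stochastic Anal.} {\bf 7}, 269--299.

\bibitem{APQ} S. Asmussen (2003). {\it Applied Probability and Queues}, 2nd ed. Springer.

\bibitem{BBCKZ} D. Bhaumik, M.A.A. Boon, D. Crommelin, B. Koren and B. Zwart (2020). Computing first passage times for Markov-modulated fluid models using numerical PDE problem solvers. arXiv:2003.14300.

\bibitem{BC} M. Brown and N.R. Chaganty (1983). On the first passage time distribution for a class of Markov chains. {\it Ann. Probab.} {\bf 11}, 1000--1008.

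\bibitem{DLP} S. Durham, J. Lynch and W.J. Padgett (1990). $TP_2$-orderings and the IFR property with applications. {\it Probab. Engrg. Inform. Sci.} {\bf 4}, 73--88.

\bibitem{Keilson} J. Keilson (1979). {\it Markov Chain Models: Rarity and Exponentiality}. Springer.

\bibitem{LN} G. Latouche and G.T. Nguyen (2018). Analysis of fluid flow models. arXiv:1802.04355.

\bibitem{Pal} Z. Palmowski (2020). Distributional properties of fluid queues busy period and first passage times. arXiv:2011.04005.

\bibitem{Rogers} L.C.G. Rogers (1994). Fluid models in queueing theory and Wiener-Hopf factorization of Markov chains. {\it Ann. Appl. Probab.} {\bf 4}, 390--413.

\bibitem{Widder} D.V. Widder (1941). {\it The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
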